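# Dimension-Free Scope Selection in Contextual Causal Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual causal Bayesian optimisation involves two choices: a scope, which says where to intervene and what to observe, and a policy within that scope. Existing guarantees pay for learning good policies in order to compare scopes. We show that this cost can be avoided.

On any causal graph with hidden confounders, and for a class of log-concave models that includes Gaussian and Dirichlet priors, one posterior draw after $\tilde O(W/\varepsilon^2)$ context-free experiments gives the optimal values of all candidate scopes to accuracy $\varepsilon$. The factor $W$ counts only intervenable variables. The bound does not depend on the number of parameters or on the domains of the contexts, and it holds when no useful policy can yet be learned.

We then determine, up to logarithms, the optimal regret for given information gains in the Gaussian process model of Arsenyan et al. With $m$ scopes and horizon $T$, it is

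$$\sqrt{T\gamma_T}+\min_{n\le T}\Big\{m\sqrt{n\gamma_n}+T\sqrt{\Gamma_n/n}\Big\},$$

where $\gamma$ is the usual information gain and $\Gamma$ is the information gain at a single context.

## 1 Introduction

Bayesian optimisation (BO) can use a causal graph to decide which variables to manipulate (Aglietti et al., 2020a), and observed contexts to decide which values to give them (Krause & Ong, 2011). When both are available, the agent must choose among mixed policy scopes (Lee & Bareinboim, 2020). The graph rules out some scopes, but exponentially many may remain possibly optimal, and only data can separate them.

Arsenyan et al. (2023) treat each remaining scope as an arm of a bandit and run a contextual optimiser inside it. For $m$ scopes of equal complexity, their regret bound has order $\sqrt{mT\gamma_{T/m}}$, which is the cost of solving $m$ contextual problems. Their analysis draws the context from a fixed law before the action, whereas a general scope may use contexts that are affected by its own interventions. They leave open when and how information can be shared between scopes.

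We ask whether an agent must learn how to act in a scope in order to learn what the scope is worth. In the Bayesian setting it need not. The optimal value of a scope is an average over contexts, and its posterior concentrates even when the posterior at almost every context is still close to the prior. Our contributions are as follows.

- We prove that a single model drawn from the posterior gives the optimal values of all scopes at the rate $n^{-1/2}$ (Theorem 1). The graph is arbitrary, contexts may be descendants of interventions, and the same $n$ experiments serve every scope.
- In the model of Arsenyan et al., we give an algorithm whose extra regret for not knowing the best scope is at most $\tilde O((m\Gamma_T)^{1/3}T^{2/3})$, however complex the contexts are (Theorem 2).
- We prove a lower bound that matches the full regret bound of this algorithm, for all regular growth rates of $\gamma$ and $\Gamma$ (Theorem 3).

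**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The positive semidefinite order is $\preceq$. The notation $\tilde O$ hides logarithmic factors, and $\lesssim$ hides constants that depend only on the noise level $\sigma$.

## 2 Background

**Preliminaries.** Consider a structural causal model (SCM) with $p$ observed variables $\mathbf V$, a target $Y\in\mathbf V$, and intervenable variables $\mathbf X^*\subseteq\mathbf V\setminus\{Y\}$. Its acyclic graph $\mathcal G$ has a bidirected edge between any two confounded variables.

A *scope* $\mathcal S$ consists of a set $\mathbf X(\mathcal S)\subseteq\mathbf X^*$ and a context set $\mathbf C_X\subseteq\mathbf V\setminus\{X,Y\}$ for each $X\in\mathbf X(\mathcal S)$. The graph must remain acyclic when the parents of each such $X$ are replaced by $\mathbf C_X$. A *policy* $\pi\in\Pi_{\mathcal S}$ replaces the structural equation of each such $X$ by a measurable function of $\mathbf C_X$. The optimal value of the scope is

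$$\mu^*_{\mathcal S}=\sup_{\pi\in\Pi_{\mathcal S}}\mathbb E_\pi[Y].$$

Our results apply to any family of scopes, and in particular to the possibly-optimal ones of Lee & Bareinboim (2020).

A *district* is a connected component of the bidirected part of a graph. We write $\mathcal G\setminus\mathbf X$ for $\mathcal G$ with the vertices $\mathbf X$ deleted.

**Definition 1 (Width).** For a district $\mathbf D$ of $\mathcal G$, let $\partial\mathbf D$ be the set of intervenable variables that lie in $\mathbf D$, or that have a directed path to $\mathbf D$ with no intervenable interior vertex. The width of $\mathcal G$ is $w=\max_{\mathbf D}|\partial\mathbf D|$.

Always $w\le|\mathbf X^*|$. Non-intervenable variables are not counted, however many there are.

**Multi-function BO.** Arsenyan et al. analyse the following model. At round $t$ the agent picks a scope $i_t\in[m]$ and observes a fresh context $c_t$ drawn from an unknown law $P_{i_t}$. It plays $x_t=\pi_t(c_t)$ and receives $f_{i_t}(x_t,c_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Put

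$$\mu_i=\int\max_x f_i(x,c)\,P_i(\mathrm dc),\qquad \mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i,$$

and let $I^*=\{i:\Delta_i=0\}$. The regret is

$$R_T=\sum_{t=1}^T\Big\{\mu^*-\int f_{i_t}(\pi_t(c),c)\,P_{i_t}(\mathrm dc)\Big\}.$$

**Example: why means and upper bounds misjudge a scope.** Let $c$ be uniform on $[M]$, let $x\in\{-1,1\}$, and let $f(x,c)=\alpha+x\omega_c$ with independent standard Gaussian coefficients. The optimal value is $\alpha+M^{-1}\sum_c|\omega_c|$, which is close to $\alpha+\sqrt{2/\pi}$.

After $n\ll M$ rounds with random actions, $\alpha$ is known to accuracy $O(n^{-1/2})$. Almost all contexts are unseen, so no learned policy improves on $\alpha$ by more than $n/M$ in expectation. At an unseen context, the posterior mean credits the best action with a gain of $0$. An upper confidence bound with multiplier $\sqrt\beta$ credits it with at least $\sqrt\beta$. Both biases persist until $n$ is comparable to $M$. A posterior draw credits it with $|\tilde\omega_c|$, which is wrong at each context but correct on average.

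## 3 Proposed algorithms

**High-level description.** Both algorithms score a scope by its optimal value in one model drawn from the posterior. The optimal policy of that model is never played, since it may be useless in the true model.

> **Algorithm 1: Scope selection from one draw**
>
> **Input:** graph $\mathcal G$, prior on SCMs $(\mathfrak M_\theta)$, family of scopes $\mathbb S$, sample size $n$.
>
> 1. For each $t\in[n]$, and independently for each $X\in\mathbf X^*$, choose uniformly among leaving $X$ alone and setting it to one of its values. Perform this intervention and record all of $\mathbf V$.
> 2. Draw $\tilde\theta$ from the posterior.
> 3. Return $\hat{\mathcal S}\in\arg\max_{\mathcal S\in\mathbb S}\mu^*_{\mathcal S}(\tilde\theta)$.

**Experiments of low regret.** To obtain optimal regret, the experiments must also be cheap. In multi-function BO we therefore run them only on actions that are still plausible.

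Given a scope, a context $c$ and a finite action set $\mathcal A$, define the *$N$-point design* as follows. Starting from the prior, select $N$ points of $\mathcal A\times\{c\}$ in turn, each maximising the variance given noisy observations at the previous ones. The design is the uniform law on this list. Computing it requires no data. All ties are broken in a fixed order.

> **Algorithm 2: Draw and eliminate**
>
> **Input:** horizon $T$, commitment size $n\in[T]$, parameters $L$ and $(\varepsilon_r)_{r\ge0}$.
>
> Initially all scopes are active, and $\mathcal A_{i,0}(c)$ contains all actions of scope $i$. Run epochs $r=0,1,\dots$, with $N=2^r$, until $T$ rounds are used. In each epoch, perform steps 1–4 for every active scope $i$, and then step 5.
>
> 1. *Design block.* For $N$ rounds, observe $c$ and play an action from the $N$-point design on $\mathcal A_{i,r}(c)$.
> 2. Draw $\tilde f$ from the posterior of $f_i$ given all data of scope $i$ so far.
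> 3. *Learning block.* For $N$ rounds, observe $c$ and play the action in $\mathcal A_{i,r}(c)$ of largest current posterior variance. Let $\hat\mu_{i,r}$ be the average of $\max_{x\in\mathcal A_{i,r}(c)}\tilde f(x,c)$ over these $N$ contexts.
> 4. Let UCB and LCB be the posterior mean plus and minus $\sqrt{2L}$ posterior standard deviations. Set
> $$\mathcal A_{i,r+1}(c)=\Big\{x\in\mathcal A_{i,r}(c):\ \mathrm{UCB}(x,c)\ge\max_{x'\in\mathcal A_{i,r}(c)}\mathrm{LCB}(x',c)\Big\}.$$
> 5. Deactivate every scope whose score $\hat\mu_{i,r}$ is more than $2\varepsilon_r$ below the best. If $r=\lfloor\log_2n\rfloor$, keep only one scope of best score.

## 4 Error and regret bounds

All probabilities include the draw of the true model from the prior. Proofs are in the appendix.

### 4.1 Arbitrary causal graphs

**Assumption 1 (Log-concave causal model).** The target lies in $[0,1]$, and each intervenable variable takes at most $A$ values. The true SCM belongs to a family $(\mathfrak M_\theta)$ with graph $\mathcal G$, indexed by an open convex set $\Theta\subseteq\mathbb R^d$, and the following hold.

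1. The prior has density $e^{-\ell_0}$, where $\ell_0$ is $C^2$ and $H_0=\nabla^2\ell_0\succ0$.
2. For $\mathbf X\subseteq\mathbf X^*$, the remaining variables have density $e^{-\ell_{\mathbf X}(\theta;\mathbf v)}$ under $\mathrm{do}(\mathbf X=\mathbf v_{\mathbf X})$, with respect to a fixed measure. Integrals of bounded functions against it can be differentiated twice in $\theta$ under the integral sign.
3. We have $\ell_{\mathbf X}=\sum_{\mathbf D}\ell^{\mathbf D}$, summed over the districts of $\mathcal G\setminus\mathbf X$. Each $\ell^{\mathbf D}$ is convex and $C^2$ in $\theta$, and depends on $\mathbf v$ only through $\mathbf D$ and its parents.
4. For some $B\ge1$, we have $\nabla^2\ell_{\mathbf X}\preceq BH_0$ and $\operatorname{tr}(H_0^{-1}\nabla^2\ell_{\mathbf X})\le Bp$ everywhere.

The sum in item 3 is the usual district factorisation (Tian & Pearl, 2002). The substantive requirements are convexity and item 4, which says that one observation adds at most $B$ times the curvature of the prior. Appendix B.3 verifies them for two standard families.

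- **Gaussian mechanisms with confounded noise.** Let $V=g_V(\langle\theta_V,\phi_V(\mathbf{PA}_V)\rangle+U_V)$, where $\theta=(\theta_V)_V$ is standard Gaussian and $\|\phi_V\|\le1$. The features are otherwise arbitrary, of any finite dimension. Each known link $g_V$ is an increasing diffeomorphism onto an interval, or a nondecreasing step function with finitely many steps. The noise is $\mathcal N(0,\Omega)$, where $\Omega\succ0$ is known and vanishes on unconfounded pairs. Then $B=\max(1,1/\lambda_{\min}(\Omega))$.
- **Discrete models with unknown confounding.** Let the members of each district share a latent variable that ranges over all their joint response functions. Its probability vector may differ between the values of a chosen set of common parents. Give all these vectors independent Dirichlet priors with parameters at least $2$. Then $B=1$. This includes row-wise Dirichlet priors on conditional probability tables.

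**Theorem 1.** *Let Assumption 1 hold, let $\mathbb S$ contain $m$ scopes, and let $\delta\in(0,1)$. Put $W=(A+1)^w$ and $q=2+\log(m/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max_{\mathcal S\in\mathbb S}\big|\mu^*_{\mathcal S}(\tilde\theta)-\mu^*_{\mathcal S}(\theta)\big|\le\epsilon(n):=4q\sqrt{\frac{BW\,(q+\log(np))}{n}}.$$

*In particular, the optimal value of $\hat{\mathcal S}$ is within $2\epsilon(n)$ of the best in $\mathbb S$.*

The dimension $d$ and the domains of the non-intervenable variables do not appear. No margin condition, smoothness in the contexts, or identifiability from observational data is required.

The dependence on $m$ is polylogarithmic, because all scopes share the same experiments. A graph has at most $2^{p^2}$ scopes. For bounded $A$, $B$ and $w$, polynomially many experiments in $p$ therefore rank all of them.

Theorem 1 also bounds regret. Commit to $\hat{\mathcal S}$ and run any learner within it. The regret against the best scope exceeds that learner's regret within $\hat{\mathcal S}$ by at most $n+2T\epsilon(n)$. For a suitable $n$, this is $\tilde O((BW)^{1/3}T^{2/3})$.

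### 4.2 Optimal regret in multi-function BO

**Assumption 2 (Gaussian scopes).** Each scope has at most $K$ actions and an arbitrary measurable context space. Writing $z=(x,c)$, we have $f_i(z)=\sum_j\theta_{ij}\phi_{ij}(z)$. The $\theta_{ij}$ are independent standard Gaussians, and each $\phi_i$ is a known measurable map into the unit ball of $\ell^2$.

The number $K$ enters only through its logarithm. The smooth compact setting of Arsenyan et al. is therefore covered after rescaling: their gradient bound shows that restricting $d_x$-dimensional actions to a grid with $\log K=\tilde O(d_x)$ costs at most $1/T$ per round, with high probability.

Let $\mathbf K_i(z_{1:n})$ be the kernel matrix of $f_i$ at $n$ points, with repetitions allowed. Define

$$\gamma_n=1\vee\max_i\sup_{z_1,\dots,z_n}\tfrac12\log\det\big(\mathbf I+\sigma^{-2}\mathbf K_i(z_{1:n})\big).$$

Define $\Gamma_n$ in the same way, with all $n$ points required to share one context. Thus $\Gamma_n\le\gamma_n$, and $\Gamma_n$ measures the complexity of context-free BO. For instance, $\Gamma_n\lesssim K\log(1+n)$ for every kernel, whereas $\gamma_n$ can be linear in $n$.

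**Theorem 2.** *Let Assumption 2 hold and let $\delta\in(0,1)$. Run Algorithm 2 with $L=\log(8mKT^2/\delta)$ and $\varepsilon_r=C_0L\sqrt{\Gamma_{2^r}/2^r}$, where $C_0$ is a large enough constant depending only on $\sigma$. With probability at least $1-\delta$,*

$$R_T\lesssim L\Big\{\sqrt{T\gamma_T}+m\sqrt{n\gamma_n}+T\sqrt{\Gamma_n/n}\Big\}.\tag{1}$$

*For $n=T$, on the same event,*

$$R_T\lesssim L\sqrt{|I^*|T\gamma_T}+L^3\sum_{i\notin I^*}\min\Big\{\frac{\sqrt{\gamma_T\Gamma_T}}{\Delta_i},\ \frac{\Gamma_T}{\Delta_i^2}\Big\}.\tag{2}$$

For $m\le T$, taking $n=\lceil T/m\rceil$ in (1) recovers the order $\sqrt{mT\gamma_{T/m}}$. Since $\gamma_n\lesssim n$, another choice of $n$ bounds the last two terms by $O((m\Gamma_T)^{1/3}T^{2/3})$, whatever the contexts. In (2), the cost of rejecting a scope also has a bound free of $\gamma_T$. The corresponding cost in Arsenyan et al. is $\tilde O(\gamma_T/\Delta_i)$.

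We next show that (1) is optimal. Call $g,h:[T]\to[1,\infty)$ *regular profiles* if both are nondecreasing, $g(t)/t$ and $h(t)/t$ are nonincreasing, $h\le g$, and $g(1)=1$. Let $\mathfrak P(g,h)$ be the set of $m$-scope instances of Assumption 2 with $\sigma=1$, $K\le2T$, and

$$\gamma_t\le g(t)\log(eT),\qquad\Gamma_t\le h(t)\log(eT)\qquad\text{for all }t\in[T].$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $2\le m\le T$, let $g,h$ be regular profiles, and put*

$$\Psi=\sqrt{Tg(T)}+\min_{n\in[T]}\Big\{m\sqrt{ng(n)}+T\sqrt{h(n)/n}\Big\}.$$

*With suitable $n$ and $\delta$, Algorithm 2 has $\mathbb ER_T\le C\Psi\log^{3/2}T$ on every instance in $\mathfrak P(g,h)$. On some instance in $\mathfrak P(g,h)$, every algorithm has $\mathbb ER_T\ge c\Psi/\log^2T$, even if it knows the kernels and the context laws.*

For $g(t)=t^a$ and $h(t)=t^b$ with $0\le b\le a\le1$, this gives

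$$\Psi\asymp T^{(1+a)/2}+T\,(m/T)^{s},\qquad s=\frac{1-b}{2+a-b}.$$

The earlier bound is $T(m/T)^{(1-a)/2}$, and $s>(1-a)/2$ exactly when $b<a$. For $a=1/2$ and $b=0$, the agent can compete with $T^{3/8}$ scopes at the rate $T^{3/4}$ of a single scope.

The lower bound concerns the worst kernel with the given information gains. It does not assert optimality for each particular kernel.

## 5 Related Work

Several methods share information between interventions. Aglietti et al. (2020b) use multi-task Gaussian processes. Zhang & Bareinboim (2022) share district factors between scopes, with regret that grows with the cardinalities of the domains. Sussex et al. (2023) learn the mechanisms of an unconfounded model. Javidian (2026) couples interventions in identifiable linear Gaussian models, with regret governed by the number of shared parameters. Elahi et al. (2026) couple arms through a posterior on the observational distribution. The regret bounds in this line pay for the complexity of the shared model. Theorem 1 compares scopes without learning that model. Its experimental design adapts the random covering interventions of Acharya et al. (2018).

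The idea that an optimal value can be estimated before an optimal policy is due to Kong et al. (2020). For disjoint linear bandits with $K$ actions and $d$-dimensional Gaussian contexts, they use $\tilde O(K\sqrt d/\varepsilon^2)$ samples and show that $\sqrt d$ is necessary. Lee et al. (2023) treat more general context laws, and prove that $\Omega(d)$ samples can be necessary with two actions. They, and earlier Foster et al. (2019), apply fast estimators to model selection. These results concern the worst fixed parameter, so their lower bounds show that the prior is essential to our dimension-free rate. Moderate misspecification is harmless: if the true prior has density at most $\rho$ with respect to the assumed one, our failure probabilities are multiplied by at most $\rho$.

Our proofs use several known tools. Russo & Van Roy (2014) exploit the exchangeability of the truth and a posterior draw. Elimination with maximum-variance sampling follows Li & Scarlett (2022), and Zanette et al. (2021) study such designs with random contexts. Lemma 5 is related to the analysis of kernel quadrature by Bach (2017). What is new here is the use of posterior concentration to control the optimal value itself, and the resulting regret law.

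## 6 Conclusion

Under a log-concave Bayesian model, deciding where to intervene and what to observe can be much easier than learning a policy. One posterior draw ranks all scopes at a rate independent of the model dimension. In the Gaussian process setting, this principle yields the optimal trade-off between the number of scopes, the complexity of the actions and the complexity of the contexts.

The results are statistical. Algorithm 1 needs the optimal value of each scope in a known model, which can be expensive to compute. We also do not claim that $w$ is the best possible exponent for every graph.

## References

- Acharya, J., Bhattacharyya, A., Daskalakis, C., Kandasamy, S. Learning and testing causal models with interventions. NeurIPS, 2018.
- Aglietti, V., Lu, X., Paleyes, A., González, J. Causal Bayesian optimization. AISTATS, 2020a.
- Aglietti, V., Damoulas, T., Álvarez, M., González, J. Multi-task causal learning with Gaussian processes. NeurIPS, 2020b.
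- Arsenyan, V., Grosnit, A., Bou-Ammar, H., Dalalyan, A. Contextual causal Bayesian optimisation. arXiv:2301.12412, 2023 (revised version).
- Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- Bobkov, S., Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- Boucheron, S., Lugosi, G., Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Brascamp, H., Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- Elahi, M. Q., Kocaoglu, M., Ghasemi, M. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.
- Foster, D., Krishnamurthy, A., Luo, H. Model selection for contextual bandits. NeurIPS, 2019.
- Hsu, D., Kakade, S., Zhang, T. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. Electron. Commun. Probab., 2012.
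- Javidian, M. A. Transferring information across interventions in causal Bayesian optimization. arXiv:2606.01457, 2026.
- Kong, W., Valiant, G., Brunskill, E. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
- Krause, A., Ong, C. S. Contextual Gaussian process bandit optimization. NeurIPS, 2011.
- Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V., Brunskill, E. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.
- Lee, S., Bareinboim, E. Characterizing optimal mixed policies: where to intervene and what to observe. NeurIPS, 2020.
- Li, Z., Scarlett, J. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- Prékopa, A. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
- Russo, D., Van Roy, B. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. Gaussian process optimization in the bandit setting. ICML, 2010.
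- Sussex, S., Makarova, A., Krause, A. Model-based causal Bayesian optimization. ICLR, 2023.
- Tian, J., Pearl, J. A general identification condition for causal effects. AAAI, 2002.
- Tropp, J. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Zanette, A., Dong, K., Lee, J., Brunskill, E. Design of experiments for stochastic contextual linear bandits. NeurIPS, 2021.
- Zhang, J., Bareinboim, E. Online reinforcement learning for mixed policy scopes. NeurIPS, 2022.

# Appendix

## A Auxiliary results

We use five published facts.

**(F1)** (Brascamp & Lieb, 1976; see also Bobkov & Ledoux, 2000.) Let a probability density on an open convex set be proportional to $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succ0$. Every bounded locally Lipschitz $G$ satisfies $\operatorname{Var}G\le\mathbb E[\nabla G^\top(\nabla^2V)^{-1}\nabla G]$.

**(F2)** (Tropp, 2012, Lemma 3.4.) Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_tZ_t)\le\operatorname{tr}\exp(\sum_t\log\mathbb Ee^{Z_t})$.

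**(F3)** (Boucheron et al., 2013, Theorem 5.5.) A $\lambda$-Lipschitz function $G$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(G-\mathbb EG)}\le e^{s^2\lambda^2/2}$ for all real $s$.

**(F4)** (Srinivas et al., 2010, Lemmas 5.3–5.4.) Let a Gaussian process have variance at most $1$. For any points $z_1,\dots,z_N$, the successive posterior variances satisfy

$$\sum_{t}\sigma_{t-1}^2(z_t)\le C_\sigma\cdot\tfrac12\log\det\big(\mathbf I+\sigma^{-2}\mathbf K(z_{1:N})\big),\qquad C_\sigma=2/\log(1+\sigma^{-2}).$$

**(F5)** (Symmetrisation and Khintchine's inequality.) For i.i.d. real variables and $q\ge2$, we have $\|N^{-1}\sum_{t\le N}Z_t-\mathbb EZ_1\|_q\le2\sqrt{q/N}\,\|Z_1\|_q$.

The next lemma removes the dimension from a matrix Chernoff bound, by the device of Hsu et al. (2012).

**Lemma 1.** *Let $H_1,\dots,H_n$ be i.i.d. matrices, or operators on $\ell^2$, with $0\preceq H_t\preceq\mathbf I$ and $\operatorname{tr}H_t\le p$. For $s\ge2$, with probability at least $1-npe^{-s}$,*

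$$n\,\mathbb EH_1\preceq2\sum_tH_t+2s\mathbf I.$$

*Proof.* Suppose first that the dimension is finite. Put $a=1-1/e$ and $Z=an\mathbb EH_1-\sum_tH_t$. Since $e^{-H_t}\preceq\mathbf I-aH_t$, we have $\log\mathbb Ee^{-H_t}\preceq-a\mathbb EH_1$. Applying (F2), with $an\mathbb EH_1$ as a deterministic summand, gives $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}\mathbf I$.

For the nonnegative function $\psi(u)=e^u-u-1$, it follows that

$$\mathbb E\operatorname{tr}\psi(Z)\le-\mathbb E\operatorname{tr}Z\le np/e.$$

We have $\psi(u)\ge e^s/2$ for $u\ge s\ge2$. Markov's inequality gives $\mathbb P(\lambda_{\max}(Z)\ge s)\le npe^{-s}$, and the claim follows because $1/a\le2$.

On $\ell^2$, apply this result to the first $k$ coordinates. The resulting events decrease with $k$. On their intersection, the inequality extends to $\ell^2$ by continuity. ∎

## B Proof of Theorem 1

Let $\mathbf X_t$ be the set intervened on in experiment $t$. Define

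$$H_t=\nabla^2\ell_{\mathbf X_t}(\theta;\mathbf v_t),\qquad\mathcal I(\theta)=\mathbb E[H_t\mid\theta].$$

The map $\mathcal I$ is continuous. Indeed, the Hessians are continuous in $\theta$ and locally bounded uniformly in $\mathbf v$, and the densities are $L^1$-continuous by Scheffé's lemma.

### B.1 Random experiments cover every policy

**Lemma 2.** *For every $\theta$, every scope $\mathcal S$ and every $\pi\in\Pi_{\mathcal S}$, we have $\mathbb E_{\theta,\pi}[\nabla^2\ell_{\mathbf X(\mathcal S)}]\preceq W\mathcal I(\theta)$.*

*Proof.* Fix a district $\mathbf D$ of $\mathcal G\setminus\mathbf X(\mathcal S)$, and let $\bar{\mathbf D}$ be the district of $\mathcal G$ containing it. Define three sets.

- $\mathbf N$ consists of $\mathbf D$ and all non-intervenable variables that have a directed path to $\mathbf D$ with no intervenable interior vertex.
- $\mathbf B$ consists of the parents of $\mathbf N$ outside $\mathbf N$. These are intervenable, by the definition of $\mathbf N$.
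- $\mathbf B'$ consists of the bidirected neighbours of $\mathbf D$ outside $\mathbf D$. These lie in $\mathbf X(\mathcal S)$.

The sets $\mathbf D\cap\mathbf X^*$ and $\mathbf B\cup\mathbf B'$ are disjoint subsets of $\partial\bar{\mathbf D}$.

For a value $\mathbf b$ of $\mathbf B$, let $\mathbf N(\mathbf b)$ solve the structural equations of $\mathbf N$ with $\mathbf B=\mathbf b$. It depends only on $\mathbf b$ and the latent variables. The policy $\pi$ does not intervene on $\mathbf N$, so $\mathbf N=\mathbf N(\mathbf B)$ under $\pi$. Hence every nonnegative function $\chi$ of $(\mathbf N,\mathbf B)$ satisfies

$$\mathbb E_{\theta,\pi}[\chi]\le\sum_{\mathbf b}\mathbb E_\theta\big[\chi(\mathbf N(\mathbf b),\mathbf b)\big].$$

In a random experiment, let $E_{\mathbf b}$ be the event that $\mathbf D\cap\mathbf X^*$ is left alone, $\mathbf B$ is set to $\mathbf b$, and all of $\mathbf B'$ is intervened on. These events are disjoint and independent of the latent variables. Each constrains at most $w$ choices, so it has probability at least $1/W$. On $E_{\mathbf b}$, the set $\mathbf D$ is a district of $\mathcal G\setminus\mathbf X_t$, and $\mathbf N=\mathbf N(\mathbf b)$. Therefore

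$$\mathbb E_{\theta,\pi}[\chi]\le W\,\mathbb E\big[\chi(\mathbf v_t)\,\mathbf 1\{\mathbf D\text{ is a district of }\mathcal G\setminus\mathbf X_t\}\,\big|\,\theta\big].$$

For a vector $u$, take $\chi=u^\top\nabla^2\ell^{\mathbf D}u$. This is nonnegative by convexity, and it depends only on $(\mathbf N,\mathbf B)$. Sum over the districts of $\mathcal G\setminus\mathbf X(\mathcal S)$. The sum inside the right-hand expectation is at most $u^\top H_tu$, because the omitted terms are nonnegative. ∎

**Lemma 3.** *The function $F(\theta)=\mu^*_{\mathcal S}(\theta)$ is locally Lipschitz. Wherever it is differentiable, for all $u$,*

$$\langle\nabla F(\theta),u\rangle^2\le\tfrac W4\,u^\top\mathcal I(\theta)u.$$

*Proof.* Fix $\pi\in\Pi_{\mathcal S}$ and write $\mathbf X=\mathbf X(\mathcal S)$. For given latent values, $\mathbf v$ solves the equations under $\pi$ exactly when it solves those under $\mathrm{do}(\mathbf X=\mathbf v_{\mathbf X})$ and satisfies $\mathbf v_{\mathbf X}=\pi(\mathbf v)$. Both systems have unique solutions, by acyclicity. The density under $\pi$ is therefore

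$$\mathbf 1\{\mathbf v_{\mathbf X}=\pi(\mathbf v)\}\,e^{-\ell_{\mathbf X}(\theta;\mathbf v)},$$

with counting measure on $\mathbf v_{\mathbf X}$.

This density integrates to one for every $\theta$. Differentiating twice gives

$$\mathbb E_{\theta,\pi}[\nabla\ell_{\mathbf X}]=0,\qquad\mathbb E_{\theta,\pi}[\nabla\ell_{\mathbf X}\nabla\ell_{\mathbf X}^\top]=\mathbb E_{\theta,\pi}[\nabla^2\ell_{\mathbf X}].$$

Thus $\nabla\mathbb E_{\theta,\pi}[Y]=-\mathbb E_{\theta,\pi}[(Y-\frac12)\nabla\ell_{\mathbf X}]$. By Cauchy–Schwarz and Lemma 2, along any segment in $\Theta$,

$$\big|\mathbb E_{\theta+tu,\pi}[Y]-\mathbb E_{\theta,\pi}[Y]\big|\le\frac12\int_0^t\sqrt{W\,u^\top\mathcal I(\theta+su)u}\ \mathrm ds.$$

The right side does not depend on $\pi$, so the same bound holds for $F$. Continuity of $\mathcal I$ gives both claims. ∎

### B.2 Concentration of the posterior value

Fix $\mathcal S$ and let $F$ be as in Lemma 3. The negative log-posterior has Hessian $\Lambda=H_0+\sum_tH_t\succ0$. Put

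$$Q=\nabla F(\theta)^\top\Lambda^{-1}\nabla F(\theta),$$

which is defined almost surely by Rademacher's theorem. We condition in two different orders.

*Given the parameter.* The matrices $B^{-1}H_0^{-1/2}H_tH_0^{-1/2}$ satisfy the hypotheses of Lemma 1. For $s\ge2$, with probability at least $1-npe^{-s}$, we therefore have $n\mathcal I(\theta)\preceq2Bs\Lambda$. On this event Lemma 3 gives

$$Q=\sup_{u\ne0}\frac{\langle\nabla F,u\rangle^2}{u^\top\Lambda u}\le\frac{BWs}{2n}.$$

So $2nQ/(BW)$ is stochastically dominated by $2+\log(np)$ plus a standard exponential variable. The latter has $L^k$ norm at most $k$ for $k\ge1$. Since $q\ge2$,

$$\|Q\|_{q/2}\le\frac{BW}{2n}\Big(2+\log(np)+\frac q2\Big)\le\frac{BW(q+\log(np))}{n}.\tag{3}$$

*Given the data.* Let $Z$ be $F(\theta)$ minus its posterior median, and let $G=\operatorname{sign}(Z)|Z|^{q/2}$. Then $G$ is bounded and locally Lipschitz in $\theta$, and has posterior median zero. A mean and a median differ by at most one standard deviation. Hence (F1) gives

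$$\mathbb E[|Z|^q\mid\text{data}]\le2\operatorname{Var}(G\mid\text{data})\le\frac{q^2}{2}\,\mathbb E[|Z|^{q-2}Q\mid\text{data}].$$

Take expectations over the data and apply Hölder's inequality to obtain $\|Z\|_q^2\le(q^2/2)\|Q\|_{q/2}$.

The pair $(\tilde\theta,\text{data})$ has the same law as $(\theta,\text{data})$. With (3), this yields

$$\|F(\tilde\theta)-F(\theta)\|_q\le2\|Z\|_q\le\sqrt2\,q\sqrt{BW(q+\log(np))/n}.$$

By Markov's inequality, $|F(\tilde\theta)-F(\theta)|$ exceeds $e$ times this bound with probability at most $e^{-q}\le\delta/m$. Since $e\sqrt2<4$, a union bound over $\mathbb S$ proves Theorem 1. ∎

### B.3 The two families satisfy Assumption 1

*Gaussian mechanisms.* Here $H_0=\mathbf I$. Let $a=(\langle\theta_V,\phi_V\rangle)_{V\in\mathbf D}$. Up to a factor free of $\theta$, the function $e^{-\ell^{\mathbf D}}$ is the $\mathcal N(a,\Omega_{\mathbf{DD}})$ density, integrated over a box in the discretised coordinates and evaluated at fixed values in the others. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ell^{\mathbf D}$ is convex.

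Its Hessian in $a$ is $\Omega_{\mathbf{DD}}^{-1}-\Omega_{\mathbf{DD}}^{-1}\Sigma\,\Omega_{\mathbf{DD}}^{-1}$, where $\Sigma\succeq0$ is the covariance of the Gaussian vector given the observation. This is at most $\mathbf I/\lambda_{\min}(\Omega)$. The map $\theta\mapsto(\langle\theta_V,\phi_V\rangle)_V$ has norm at most one and rank at most $p$, which gives item 4. Gaussian tails justify differentiation under the integral sign.

*Discrete models.* Each district of $\mathcal G$ contributes at most one factor. That factor has the form $\sum_{j\in J}\rho_j$, for one of the district's probability vectors $\rho$ and a nonempty set $J$. In a direction $u$ tangent to the simplex, its negative logarithm has second derivative

$$\Big(\frac{\sum_{j\in J}u_j}{\sum_{j\in J}\rho_j}\Big)^2\le\sum_j\frac{u_j^2}{\rho_j^2}.$$

The Dirichlet prior with parameters $\alpha_j\ge2$ contributes $\sum_j(\alpha_j-1)u_j^2/\rho_j^2$, which is at least as large. Different districts use different vectors, and each factor has a Hessian of rank at most one. So item 4 holds with $B=1$.

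## C Proof of Theorem 2

Steps 1–4 use only the data of the scope concerned. We may therefore define each scope's run on its own sequence of contexts and noises, for every epoch with $2^r\le T$, whether or not that epoch is reached. There are at most $1+\log_2T\le T$ such epochs, and no other epoch is ever started.

Fix a scope and an epoch, drop the index $i$, and put $N=2^r$. For a function $v$ of $(x,c)$, define

$$F_r(v)=\int\max_{x\in\mathcal A_r(c)}v(x,c)\,P(\mathrm dc).$$

Since $L\ge2\vee\log K$, every context satisfies

$$\big\|\max_x|f(x,c)|\big\|_L\le K^{1/L}\sqrt L\le e\sqrt L.\tag{4}$$

### C.1 Plausible actions and accurate scores

**Lemma 4.** *With probability at least $1-T(KT+1)e^{-L}$, the following hold in every epoch:*

$$0\le\mu-F_r(f)\lesssim L/T,\qquad\mu-\int\min_{x\in\mathcal A_{r+1}(c)}f(x,c)\,P(\mathrm dc)\lesssim L\sqrt{\gamma_N/N}.$$

*Proof.* Let $\bar f_r$ and $\sigma_r$ be the posterior mean and standard deviation in step 4. Put

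$$s_r(c)=\max_{x\in\mathcal A_r(c)}\sigma_r(x,c),\qquad e_r(c)=\max_x\big(|f-\bar f_r|(x,c)-\sqrt{2L}\,\sigma_r(x,c)\big)_+.$$

A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-\sqrt{2L})_+\le e^{-L}$. Hence $\mathbb E\int e_r\,\mathrm dP\le Ke^{-L}$, and $\int e_r\,\mathrm dP\le1/T$ except with probability $KTe^{-L}$.

Let $v_t\in[0,1]$ be the posterior variance at the point played in round $t$ of the learning block. Earlier data only reduce variances, so $\sum_tv_t\le C_\sigma\gamma_N$ by (F4). For the same reason, $\mathbb E[v_t\mid\text{past}]\ge\int s_r^2\,\mathrm dP$. With $a=1-1/e$, the process

$$\exp\sum_t\big(a\,\mathbb E[v_t\mid\text{past}]-v_t\big)$$

is a supermartingale, because $e^{-v}\le1-av$ on $[0,1]$. Except with probability $e^{-L}$, we obtain

$$\int s_r^2\,\mathrm dP\le2(C_\sigma\gamma_N+L)/N.$$

Now fix $c$, and let $f_r^*$ be the maximum of $f$ on $\mathcal A_r(c)$, attained at $x^*$. The maximiser $x'$ of LCB survives step 4. If $x^*$ does not survive, then

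$$f(x^*)\le\mathrm{UCB}(x^*)+e_r\le\mathrm{LCB}(x')+e_r\le f(x')+2e_r.$$

In either case $f^*_{r+1}\ge f^*_r-2e_r$. Moreover, every surviving $x$ has $\mathrm{UCB}(x)\ge\mathrm{LCB}(x^*)$, so

$$f(x)\ge f_r^*-4\sqrt{2L}\,s_r-2e_r\ge f_0^*-4\sqrt{2L}\,s_r-2\sum_{j\le r}e_j.$$

Integrate these inequalities over $c$, use $r+1\lesssim L$, and take a union bound over the epochs. ∎

**Lemma 5.** *In each epoch, with probability at least $1-(T+3)e^{-L}$,*

$$|\hat\mu_r-F_r(f)|\lesssim L\sqrt{\Gamma_N/N}.$$

*Proof.* Let $\xi_c$ be the $N$-point design at $c$, and let

$$\Lambda_c=\mathbf I+\sigma^{-2}N\int\phi(x,c)\phi(x,c)^\top\xi_c(\mathrm dx).$$

The variance left at $x\in\mathcal A_r(c)$ after the $N$ greedy steps is $\phi(x,c)^\top\Lambda_c^{-1}\phi(x,c)$. It is at most each of the $N$ selected variances, and hence at most $C_\sigma\Gamma_N/N$ by (F4). By Cauchy–Schwarz, for every $u\in\ell^2$,

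$$\max_{x\in\mathcal A_r(c)}\langle u,\phi(x,c)\rangle^2\le\frac{C_\sigma\Gamma_N}{N}\,u^\top\Lambda_cu.\tag{5}$$

Let $\Lambda=\mathbf I+\sigma^{-2}\sum\phi(z)\phi(z)^\top$, summed over all points played in this scope before step 2. Given the earlier epochs, the points of the design block are i.i.d. with law $P(\mathrm dc)\xi_c(\mathrm dx)$. Apply Lemma 1 to them with $p=1$ and $s=L$. Except with probability $Ne^{-L}$,

$$\int\Lambda_c\,P(\mathrm dc)\preceq(2+2L\sigma^{-2})\Lambda.$$

On this event, which is determined by the data, integrating (5) gives

$$\int\max_{x\in\mathcal A_r(c)}|\langle u,\phi(x,c)\rangle|\,P(\mathrm dc)\le\lambda\sqrt{u^\top\Lambda u}\quad\text{for all }u,\tag{6}$$

where $\lambda^2=C_\sigma(2+2L\sigma^{-2})\Gamma_N/N$.

Given the data, $f$ and $\tilde f$ are independent. Each is distributed as the posterior mean plus $\langle\zeta,\Lambda^{-1/2}\phi(\cdot)\rangle$, where $\zeta$ is a standard Gaussian sequence. If $\zeta$ is truncated to finitely many coordinates, (6) shows that $F_r$ of this function is $\lambda$-Lipschitz in $\zeta$. The truncations converge in $L^1$, since there are finitely many actions and $\|\phi\|\le1$. Hence the bound (F3) passes to the limit, and

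$$|F_r(f)-F_r(\tilde f)|\le2\lambda\sqrt L$$

except with conditional probability $2e^{-L}$.

Finally, the contexts of the learning block are independent of $(\tilde f,\mathcal A_r)$, and the marginal law of $\tilde f$ is the prior. Apply (F5) conditionally on $(\tilde f,\mathcal A_r)$ and then use (4). This gives

$$\|\hat\mu_r-F_r(\tilde f)\|_L\le2eL/\sqrt N.$$

By Markov's inequality, the difference is at most $2e^2L/\sqrt N$ except with probability $e^{-L}$. ∎

### C.2 Proof of the regret bounds

By (4), Minkowski's inequality and Markov's inequality, $\int\max_x|f_i|\,\mathrm dP_i\le e^2\sqrt L$ except with probability $e^{-L}$. Intersect these events with those of Lemmas 4 and 5, over all scopes and epochs. The failure probability is at most $7mKT^2e^{-L}\le\delta$. We work on this intersection.

For $C_0$ large enough, $|\hat\mu_{i,r}-\mu_i|\le\varepsilon_r$ for all $i$ and $r$. Put $r^*=\lfloor\log_2n\rfloor$. No optimal scope is deactivated before the commitment at the end of epoch $r^*$. A scope active in epoch $r\in[r^*]$ has $\Delta_i\le4\varepsilon_{r-1}$. The committed scope has $\Delta_i\le2\varepsilon_{r^*}$.

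In epoch $0$, each scope incurs regret $\lesssim\sqrt L$. In epoch $r\in[r^*]$, Lemma 4 for epoch $r-1$ and the inequality $\Gamma\le\gamma$ show that each round costs $\lesssim L\sqrt{\gamma_N/N}$. Summing a geometric series, a scope incurs regret

$$\lesssim L\sqrt{N\gamma_N}\tag{7}$$

up to the end of any epoch $r\le r^*$. All these epochs together therefore cost $\lesssim mL\sqrt{n\gamma_n}$.

After the commitment, the gap costs at most $2T\varepsilon_{r^*}\lesssim LT\sqrt{\Gamma_n/n}$. The regret within the committed scope is $\lesssim L\sqrt{T\gamma_T}$, by Lemma 4. This proves (1).

If $n=T$, no epoch after $r^*$ is started. Let $N_i=2^r$ for the last epoch $r$ that scope $i$ starts, ignoring scopes that are never played. Then $\sum_iN_i\le T$. By (7) and Cauchy–Schwarz, the optimal scopes contribute $\lesssim L\sqrt{|I^*|T\gamma_T}$.

For $i\notin I^*$ we have $N_i\lesssim L^2\Gamma_T/\Delta_i^2$. This follows from $\Delta_i\le4\varepsilon_{r-1}$ when $N_i\ge2$, and from $\Delta_i\lesssim\sqrt L$ when $N_i=1$. Substituting in (7) and using $\gamma_{N_i}\lesssim\min(\gamma_T,N_i)$ proves (2). ∎

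## D Proof of Theorem 3

For the upper bound, apply (1) with the minimising $n$ and $\delta=T^{-2}$, so that $L\lesssim\log T$. The regret is always at most $2T\max_i\int\max_x|f_i|\,\mathrm dP_i$. By (4) and $L\ge\log m$, this has $L^2$ norm $\lesssim T\sqrt L$. The failure event thus contributes $\lesssim\sqrt L$ to the expectation.

### D.1 The hard instances

Fix $n\in[T]$. In this appendix we put

$$A=\lfloor h(n)\rfloor,\quad M=\lfloor g(n)\rfloor,\quad L_0=\log(40mT^2),\quad\varepsilon=\frac{10^{-3}}{L_0}\sqrt{\frac An},\quad\eta=\frac{10^{-7}}{L_0^2}\sqrt{\frac Mn}.$$

Regularity gives $1\le A\le M\le n$. Contexts are uniform on $[M]$, and actions are pairs $(a,b)\in[A]\times\{-1,1\}$. Let

$$f_i((a,b),c)=\alpha_{ia}+b\,\omega_{ic},$$

where the $\alpha_{ia}\sim\mathcal N(0,\varepsilon^2)$ and $\omega_{ic}\sim\mathcal N(0,\eta^2)$ are all independent. The first term determines which scope is best. The second makes it costly to find out.

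This instance lies in $\mathfrak P(g,h)$. Indeed, by concavity the $\omega$ component has information gain at most $\frac M2\log(1+t/n)$ after $t$ observations. This is at most $\frac12g(t)\log(eT)$: use $g(n)/n\le g(t)/t$ if $t\le n$, and $g(n)\le g(t)$ otherwise. In the same way, the $\alpha$ component contributes at most $\frac12h(t)\log(eT)$. At a single context, the $\omega$ component contributes at most $\frac12\log(eT)$. Information gain is subadditive in the kernel, which gives the required bounds on $\gamma_t$ and $\Gamma_t$.

We give the agent more information than the reward. It observes $\alpha_{ia}+\xi$ and $\omega_{ic}+\xi'$ separately, with independent $\mathcal N(0,1/2)$ noises. The first observation plus $b$ times the second has the law of the original reward.

Put $G_i=M^{-1}\sum_c|\omega_{ic}|$, so that $\mu_i=\max_a\alpha_{ia}+G_i$. Then $\mathbb ER_T=\sum_t\mathbb E[R_t'+R_t'']$, where

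$$R_t'=|\omega_{i_tc_t}|-b_t\omega_{i_tc_t}\ge0,\qquad R_t''=\mu^*-\alpha_{i_ta_t}-G_{i_t}\ge0.$$

Let $T_i$ be the number of plays of scope $i$, and let $S=\sum_i\min(T_i,n)\le mn$.

### D.2 The cost of exploring and the cost of not exploring

**Lemma 6.** *There is an event $E$ with $\mathbb P(E)\ge19/20$ such that $\sum_t\mathbb ER_t'\ge\frac{\eta}{20}\mathbb E[S\mathbf 1_E]$.*

*Proof.* Generate in advance each scope's sequence of contexts and noises $\xi'$. Suppose $c$ occurs $k_c$ times among the first $k<n$ contexts of scope $i$. After these observations, the posterior of $\omega_{ic}$ is $\mathcal N(u,s^2)$ with $s^2=\eta^2/(1+2k_c\eta^2)$. Given the contexts, $u$ is a centred Gaussian with variance at most $2k_c\eta^4$.

Let $E$ be the event that $u^2\le4L_0k_c\eta^4$ for all $i$, all $k<n$ and all $c$. A union bound gives $\mathbb P(E^c)\le2mT^2e^{-L_0}=1/20$.

At least half of the contexts have $k_c\le2n/M$, and for these $k_c\eta^2\le1/(8L_0)$. On $E$ they satisfy $u^2\le\eta^2/2\le s^2$. At such a context, the posterior expected loss of either sign is at least

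$$\mathbb E|u+sZ|-|u|=2\,\mathbb E(sZ-|u|)_+\ge2s\,\mathbb E(Z-1)_+\ge\eta/10,$$

where $Z$ is standard Gaussian.

Thus, on $E$, the expectation of $R_t'$ given the past and $i_t$ is at least $\eta/20$ whenever scope $i_t$ has been played fewer than $n$ times. There are exactly $S$ such rounds. ∎

**Lemma 7.** *If $\mathbb ES\le mn/10$, then $\mathbb ER_t''\ge\varepsilon/(1000\sqrt{L_0})$ for every $t\in[T]$.*

*Proof.* Index the $J=mA\ge2$ pairs $(i,a)$ by $j$, and note that $\log J\le L_0$. Generate in advance each pair's sequence of noises $\xi$, and put $k=\lfloor n/A\rfloor$.

Write $\alpha_j=u_j+\rho_j$, where $u_j$ is the posterior mean after the first $k$ observations of pair $j$. Then $\operatorname{Var}u_j\le2k\varepsilon^4$. The $\rho_j$ are i.i.d. $\mathcal N(0,\tau^2)$ with $\varepsilon^2/2\le\tau^2\le\varepsilon^2$. They are independent of the *side information*, which consists of the first $k$ observations of every pair, the later noises $\xi$, the variables $\omega$ and $\xi'$, the contexts, and the agent's random seed.

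*Few pairs are examined closely.* Say that a pair is *opened* when it is played for the $(k+1)$-th time. Since $k+1>n/A$, the number $H$ of opened pairs is at most $AS/n$. Hence $\mathbb EH\le J/10$, and $\mathbb P(H\ge J/2)\le1/5$.

Fix $t$ and let $j_t=(i_t,a_t)$. List the pairs opened before round $t$, in order of opening. Append $j_t$ if it is not yet listed, and then the remaining pairs in a fixed order. Each entry is determined by the side information and the values $\rho_j$ of the earlier entries. The values $\rho_j$ in list order are therefore i.i.d. $\mathcal N(0,\tau^2)$. If $H<J/2$, then $j_t$ is among the first $\lceil J/2\rceil$ entries.

*The best pair is often missed.* Let $Z^*$ be the largest of $J$ independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. The probability that it exceeds the runner-up by more than $v$ is

$$J\int\varphi(z+v)\Phi(z)^{J-1}\,\mathrm dz=\mathbb Ee^{-vZ^*-v^2/2}\ge e^{-v\sqrt{2L_0}-v^2/2},$$

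by Jensen's inequality. For $v=1/(20\sqrt{L_0})$ this is at least $0.9$.

The position of the maximum in the list is uniform and independent of the order statistics. It exceeds $\lceil J/2\rceil$ with probability at least $1/3$. So $\max_j\rho_j-\rho_{j_t}\ge\tau v$ with probability at least $0.3-0.2$. Since this difference is always nonnegative,

$$\mathbb E\big[\max_j\rho_j-\rho_{j_t}\big]\ge\frac{\tau v}{10}\ge\frac{\varepsilon}{283\sqrt{L_0}}.$$

*The remaining terms are smaller.* The Gaussian maximal inequality gives

$$\mathbb Eu_{j_t}\le\mathbb E\max_ju_j\le2\varepsilon^2\sqrt{kL_0}\le\frac{\varepsilon}{500\sqrt{L_0}}.$$

Each $G_i$ is an $(\eta/\sqrt M)$-Lipschitz function of a standard Gaussian vector. By (F3),

$$\mathbb EG_{i_t}-\mathbb EG_1\le\eta\sqrt{2L_0/M}\le\frac{\varepsilon}{5000\sqrt{L_0}}.$$

Finally, $\mu^*$ is at least the value of the scope containing the largest $\alpha_j$. As $\alpha$ and $\omega$ are independent and $\varepsilon\ge\tau$, we have $\mathbb E\mu^*\ge\mathbb E\max_j\rho_j+\mathbb EG_1$. The lemma follows because $\frac1{283}-\frac1{500}-\frac1{5000}>\frac1{1000}$. ∎

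### D.3 Proof of the lower bound

Put $U(n)=m\sqrt{ng(n)}$ and $V(n)=T\sqrt{h(n)/n}$. If $\mathbb ES>mn/10$, then $\mathbb E[S\mathbf 1_E]\ge mn/20$, and Lemma 6 gives $\mathbb ER_T\ge\eta mn/400$. Otherwise Lemma 7 applies. In both cases, for an absolute constant $c_1>0$,

$$\mathbb ER_T\ge c_1L_0^{-2}\min\{U(n),V(n)\}.\tag{8}$$

We have $U(1)=m\le T=V(1)$ and $U(T)\ge V(T)$. Let $n$ be the smallest index with $U(n)\ge V(n)$. If $n=1$, the two are equal. If $n\ge2$, regularity gives

$$U(n)\le2U(n-1)<2V(n-1)\le2\sqrt2\,V(n).$$

For this $n$, the minimum in (8) is therefore at least $\frac14\min_{n'}\{U(n')+V(n')\}$.

For the instance with $n=T$ we have $S=T$. Lemma 6 then gives $\mathbb ER_T\ge c_2L_0^{-2}\sqrt{Tg(T)}$, for an absolute constant $c_2>0$.

Choose whichever of these two instances corresponds to the larger term of $\Psi$. Since $L_0\lesssim\log T$, every algorithm has $\mathbb ER_T\ge c\Psi/\log^2T$ on it. ∎
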